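\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Note on the Size of Parameterized IQP Circuits with Hidden Units:\\ Exact Universality Takes $\Theta(4^n)$ Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized instantaneous quantum polynomial (IQP) circuits can generate every probability distribution on $n$ bits once hidden qubits are allowed. The known construction uses of order $4^n$ Pauli-$X$ rotations, although a distribution has only $2^n-1$ degrees of freedom. We give two lower bounds showing that this quadratic excess cannot be removed by any number of hidden qubits. The first says that an exactly universal architecture has at least $(2^n-1)(2^n+2)/4$ rotations, which is optimal within a factor of four. The second tolerates an exponentially small error: for all large $n$, some distribution cannot be approximated to total variation distance $2^{-11n}$ with fewer than $4^n/n^{O(1)}$ rotations, even if they are chosen for that target. Its proof rests on the existence of a set of frequencies of inverse-polynomial density such that every Boolean function with spectrum in the set has a Fourier coefficient of inverse-polynomial size.
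\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
Quantum circuit Born machines built from IQP circuits \cite{SB,BJS}, or IQP-QCBMs, are generative models that can be trained on a classical computer and then sampled on a quantum one \cite{RAB}. Each gate is a rotation about a string of Pauli $X$ operators and carries one trainable angle. The number of gates is therefore also the number of parameters.

Kurkin, Shen, Pielawa, Wang and Dunjko \cite{KSPWD,KSPWD2} proved that the model becomes exactly universal on $n$ bits when $n+1$ hidden qubits are added and traced out. They pointed to the exponential number of parameters as the main cost of universality. Their architecture has $\Theta(4^n)$ gates, whereas counting dimensions only shows that $2^n-1$ are needed. Bak\'o et al.\ \cite{BKKZ} have since shown that universality fails with at most $(n-3)/2$ hidden qubits, and that it fails with any number of them if the gates act on at most two qubits. For the number of unrestricted gates, we know of no lower bound beyond the dimension count. That count is attained by Pauli rotations that need not commute \cite{MVBS}. Likewise, $2^n-1$ weights suffice for mixtures of IQP circuits with freely chosen weights \cite{LK}. One might thus expect a better use of hidden qubits to give universal IQP circuits with about $2^n$ gates.

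In this note we prove that the correct order is $4^n$. Theorem~\ref{thm:exact} determines the size of the smallest exactly universal architecture within a factor of four. Theorem~\ref{thm:approx} shows that, for large $n$, the lower bound survives an error of $2^{-11n}$, at the price of a factor polynomial in $n$. Both results allow arbitrarily many hidden qubits and gates of arbitrary weight. Both also give lower bounds for circuits tailored to a single target.

Section~\ref{s:prelims} fixes the model and the notation, Section~\ref{s:results} contains the two bounds, and Section~\ref{s:discussion} discusses their scope.

\section{Preliminaries}\label{s:prelims}
We put $N=2^n$ and identify bitstrings with vectors over $\F$. The characters are $\chi_t(y)=(-1)^{t\cdot y}$. For a function $f$ on bitstrings we write $\hat f(t)=\E_y f(y)\chi_t(y)$ and $\|f\|^2=\E_y|f(y)|^2=\sum_t|\hat f(t)|^2$, with $y$ uniform. The \emph{spectrum} of $f$ is the support of $\hat f$. A \emph{Boolean} function takes the values $\pm1$. On $\F^n$, its Fourier coefficients are integer multiples of $2/N$.

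\begin{definition}[IQP circuit with hidden units \cite{RAB,KSPWD}]
An architecture with $n$ visible and $m\ge0$ hidden qubits is a set $\mathcal G\subseteq\F^m\times\F^n$. A circuit on $\mathcal G$ applies the gates $\exp(i\theta_{h,t}X^h\otimes X^t)$, for $(h,t)\in\mathcal G$ and real angles $\theta_{h,t}$, to $|0\rangle^{\otimes(m+n)}$. It then measures the visible qubits in the computational basis, which gives a distribution $q_\theta$. We write
\[
g=|\mathcal G|,\qquad g_t=|\{h:(h,t)\in\mathcal G\}|
\]
for the number of gates and the number of gates with visible part $t$.
\end{definition}

The gates commute, so repeating a generator gains nothing.

\begin{definition}[Universality]
An architecture is $\varepsilon$-universal if every distribution $p$ on $\F^n$ satisfies $\delta(p,q_\theta)\le\varepsilon$ for some $\theta$, where $\delta$ is the total variation distance. It is exactly universal if this holds with $\varepsilon=0$.
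\end{definition}

\begin{definition}[Odd functions]
For $a\in\F^n\setminus\{0\}$, let $O_a=\{t:a\cdot t=1\}$. A function $f$ is $a$-odd if $f(y+a)=-f(y)$ for all $y$, or equivalently if its spectrum lies in $O_a$.
\end{definition}

We use the following description of the output \cite[Lemma 2]{KSPWD}. In the Pauli-$X$ eigenbasis, the initial state is the uniform superposition of the strings $(z,y)\in\F^m\times\F^n$. The circuit multiplies their amplitudes by
\begin{equation}\label{eq:branch}
f_z(y)=e^{iF(z,y)},\qquad F(z,y)=\sum_t\Theta_t(z)\chi_t(y),\qquad
\Theta_t(z)=\sum_{h:(h,t)\in\mathcal G}\theta_{h,t}\chi_h(z).
\end{equation}
Tracing out the hidden register in this basis gives
\begin{equation}\label{eq:output}
q_\theta(t)=\E_z|\hat f_z(t)|^2 .
\end{equation}
We call the functions $f_z$ the \emph{branches} of the circuit. They are the uniform magnitude (UMA) states of Ref.~\cite{KSPWD}. Note that the spectrum of $\Theta_t$ has at most $g_t$ elements.

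\section{Results}\label{s:results}
Both lower bounds use targets that put nearly all their mass on the string $0$ and the rest on a subset of $O_a$. Roughly speaking, such a target forces the angles $\Theta_t(z)$ to single out a small fraction of the branches, and doing so takes many gates for each $t$.

\subsection{Exact universality}
We begin by showing that a function with a small spectrum has no tall peaks. Since angles are periodic, we also need this modulo a number $\lambda>0$. Let $|x|_\lambda$ be the distance from $x$ to $\lambda\Z$. Part (a) below is the estimate behind the discrete uncertainty principle \cite{DS}. Part (b) borrows the random subspaces used to test and correct Reed--Muller codes \cite{AKKLR}.

\begin{lemma}\label{lem:peak}
Let $u:\F^m\to\R$ have at most $d$ nonzero Fourier coefficients. For every $z$ and every $\lambda>0$,
\[
\text{(a)}\quad u(z)^2\le d\;\E_{z'}u(z')^2,\qquad\qquad
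\text{(b)}\quad |u(z)|_\lambda^2\le 8d\;\E_{z'}|u(z')|_\lambda^2 .
\]
\end{lemma}
\begin{proof}
Part (a) follows from Cauchy--Schwarz and Parseval. For (b), assume $d\ge1$ and choose $k$ with $2d\le2^k<4d$. Let $\Pi:\F^k\to\F^m$ be a uniformly random linear map and put $v(x)=u(z+\Pi x)$. The spectrum of $v$ has at most $d$ elements, so at least $2^{k-1}$ characters $\chi$ of $\F^k$ satisfy $\sum_x\chi(x)v(x)=0$.

Choose $r(x)\equiv v(x)\pmod\lambda$ with $|r(x)|=|v(x)|_\lambda$. For each of these characters, $r(0)\equiv-\sum_{x\ne0}\chi(x)r(x)\pmod\lambda$, and hence $|r(0)|\le|\sum_{x\ne0}\chi(x)r(x)|$. Summing the squares and using Parseval gives
\[
2^{k-1}r(0)^2\le 2^k\sum_{x\ne0}r(x)^2 .
\]
For $x\neq0$ the point $z+\Pi x$ is uniform, so averaging over $\Pi$ proves (b).
\end{proof}

It follows that if the output is very close to a point mass, then so is every single branch, however many branches there are.

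\begin{lemma}\label{lem:uniform}
In a circuit with $g$ gates, the numbers $\tau_z=1-|\hat f_z(0)|^2$ satisfy $\tau_z\le20g\,(1-q_\theta(0))$ for every $z$.
\end{lemma}
\begin{proof}
For fixed $y,y'$, the function $z\mapsto F(z,y)-F(z,y')$ has at most $g$ nonzero Fourier coefficients. Since $\frac2\pi|x|_{2\pi}\le|e^{ix}-1|\le|x|_{2\pi}$, Lemma~\ref{lem:peak}(b) gives
\[
|f_z(y)-f_z(y')|^2\le2\pi^2g\;\E_{z'}|f_{z'}(y)-f_{z'}(y')|^2 .
\]
Now average over $y,y'$, using $\tau_z=\frac12\E_{y,y'}|f_z(y)-f_z(y')|^2$ and $\E_z\tau_z=1-q_\theta(0)$.
\end{proof}

Let $P_a$ be the set of distributions $p$ with support $\{0\}\cup O_a$ and $1-p(0)<1/(20N^2)$. In the coordinates $(p(t))_{t\in O_a}$ it is a nonempty open subset of $\R^{N/2}$. Below, ``almost every'' refers to Lebesgue measure on this set.

\begin{lemma}\label{lem:dimension}
Let $a\ne0$. For almost every $p\in P_a$, every circuit with $g\le N^2$ and $q_\theta=p$ satisfies
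\[
\max_{t\in L}g_t\ge|L|\qquad\text{for all nonempty }L\subseteq O_a .
\]
\end{lemma}
\begin{proof}
There are countably many pairs $(\mathcal G,L)$. It therefore suffices to fix one with $g\le N^2$ and $D:=\max_{t\in L}g_t<|L|$, and to show that $\mathcal G$ generates only a null subset of $P_a$.

\emph{Step 1: The form of the branches.} Suppose $q_\theta\in P_a$. By Eq.~\eqref{eq:output}, each branch has spectrum in $\{0\}\cup O_a$. By Lemma~\ref{lem:uniform}, $\hat f_z(0)\ne0$. So, up to a global phase, $f_z=c+o$ with $c>0$ and $o$ an $a$-odd function. Evaluating at $y$ and $y+a$ gives $|c\pm o(y)|=1$. Hence $o(y)$ is purely imaginary and $|o(y)|^2=1-c^2$. Thus, up to a global phase,
\[
f_z=\cos\alpha(z)+i\sin\alpha(z)\,B_z=e^{i\alpha(z)B_z}
\]
for a real number $\alpha(z)$ and a Boolean function $B_z$. Equivalently, $F(z,y)=\gamma(z)+\alpha(z)B_z(y)+2\pi k_z(y)$ with $\gamma(z)$ real and $k_z$ integer valued. Put $b_t(z)=\hat B_z(t)$. For $t\ne0$ we obtain
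\begin{equation}\label{eq:affine}
\Theta_t(z)=\alpha(z)b_t(z)+2\pi\hat k_z(t),\qquad
q_\theta(t)=\E_z\big[\sin^2\alpha(z)\;b_t(z)^2\big].
\end{equation}
There are countably many choices of $(B_z,k_z)_z$, so we may fix one.

\emph{Step 2: Counting the remaining freedom.} Let $W$ be the linear space of functions $w:\F^m\to\R$ such that, for every $t\in L$, the product $wb_t$ has spectrum in $\{h:(h,t)\in\mathcal G\}$. By Eq.~\eqref{eq:affine}, any two functions $\alpha$ that occur with the fixed data differ by an element of $W$. Put $\beta=\sum_{t\in L}b_t^2$ and $W'=\{w\sqrt\beta:w\in W\}$. Applying Lemma~\ref{lem:peak}(a) to $wb_t$ and summing over $t\in L$ gives
\[
e(z)^2\le D\,\|e\|^2\qquad\text{for all }e\in W'\text{ and all }z .
\]
Let $e_1,\dots,e_r$ be an orthonormal basis of $W'$. For fixed $z$, the choice $e=\sum_je_j(z)e_j$ yields $\sum_je_j(z)^2\le D$. Averaging over $z$ gives $r\le D$.

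\emph{Step 3: Conclusion.} Let $\Omega=\{z:\beta(z)>0\}$. The restrictions to $\Omega$ of the elements of $W$ form a space isomorphic to $W'$. So $\alpha|_\Omega$ lies in a fixed affine space of dimension at most $D$. By Eq.~\eqref{eq:affine}, the vector $(q_\theta(t))_{t\in L}$ is a smooth function of $\alpha|_\Omega$. As $D<|L|$, this vector lies in a null subset of $\R^L$. Hence $q_\theta$ lies in a null subset of $P_a$.
\end{proof}

The first theorem follows by adding up these inequalities.

\begin{theorem}[Gate count for exact universality]\label{thm:exact}
Let $n\ge1$ and $N=2^n$, and allow any number of hidden qubits.
\begin{enumerate}
\item[(i)] For each $a\neq0$ and almost every $p\in P_a$, every IQP circuit that generates $p$ exactly has at least $N(N+2)/8$ gates.
\item[(ii)] The least number $g^*$ of gates in an exactly universal architecture satisfies
\[
\frac{(N-1)(N+2)}{4}\le g^*\le N(N-1).
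\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the lower bounds we may assume $g\le N^2$. Under the conclusion of Lemma~\ref{lem:dimension}, the $j$th smallest of the numbers $(g_t)_{t\in O_a}$ is at least $j$. Therefore
\begin{equation}\label{eq:triangle}
\sum_{t\in O_a}g_t\ge1+2+\dots+\frac N2=\frac{N(N+2)}8,
\end{equation}
which proves (i). An exactly universal architecture satisfies Eq.~\eqref{eq:triangle} for all $N-1$ choices of $a$. Each $t\ne0$ lies in $N/2$ of the sets $O_a$, so summing over $a$ gives the lower bound in (ii).

The upper bound is the construction of Ref.~\cite{KSPWD} combined with the alias method \cite{Walker,KP}. The latter writes any distribution on $N$ points as a uniform mixture of $N$ distributions supported on at most two points each. Any distribution on $\{s,s'\}$ arises from a branch $\chi_se^{i\alpha\chi_{s+s'}}$. Take $m=n$ and all $N(N-1)$ gates $(h,t)$ with $t\ne0$. The functions $\Theta_t$ with $t\ne0$ are then arbitrary, so each of the $N$ branches can be prescribed up to a global phase.
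\end{proof}

\subsection{Approximate universality}
The argument above gives no explicit error tolerance, because the many choices of the Boolean functions $B_z$ might fill $P_a$ very densely. We now remove this freedom. We restrict the target to a random set $S\subseteq O_a$ and show that every Boolean function with spectrum in $S$ has a large Fourier coefficient. The proof uses random sampling to obtain short descriptions, in the manner of Maurey's empirical method; see Refs.~\cite{RV,HR} for its use in restricted isometry bounds and in counting Fourier-sparse Boolean functions. The Chernoff, Hoeffding and Efron--Stein inequalities can be found in Ref.~\cite{BLM}.

Throughout this subsection, $n$ is sufficiently large, $a\ne0$ is fixed, all implied constants are absolute, and
\[
\mu=n^{-120},\qquad\kappa=n^{-360}.
\]
Fix a universal Turing machine. A set $\Lambda\subseteq\F^n$ \emph{has an $\ell$-bit description} if the machine outputs it when given $n$ and a program of at most $\ell$ bits. There are fewer than $2^{\ell+1}$ such sets. Every set that we describe is computed from the listed data by exact rational arithmetic.

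\begin{lemma}\label{lem:random}
There is a set $S\subseteq O_a$ with $|S|\ge\mu N/4$ such that, for every integer $\ell\ge n$ and every set $\Lambda$ with an $\ell$-bit description,
\begin{equation}\label{eq:random}
|S\cap\Lambda|\le2\mu|\Lambda|+3\ell .
\end{equation}
\end{lemma}
\begin{proof}
Include each element of $O_a$ independently with probability $\mu$. The bound on $|S|$ holds with probability $1-o(1)$. For fixed $\Lambda$ we have $\E\,2^{|S\cap\Lambda|}\le(1+\mu)^{|\Lambda|}\le2^{2\mu|\Lambda|}$, so Eq.~\eqref{eq:random} fails with probability at most $2^{-3\ell}$. Finally, $\sum_{\ell\ge n}2^{\ell+1-3\ell}=o(1)$.
\end{proof}

We fix such a set $S$. Its first property is that sums of independent, well spread strings rarely land in it. Statements of this kind are known from the study of random Cayley graphs \cite{KS,AP}. We prove the version that we need.

\begin{lemma}\label{lem:sumset}
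If $\nu$ and $\nu'$ are distributions on $\F^n$ whose probabilities are all at most $\kappa$, then their convolution satisfies $(\nu*\nu')(S)=O(n^{-118})$.
\end{lemma}
\begin{proof}
Each of $\nu,\nu'$ is a mixture of uniform distributions on sets of size $K=1/\kappa$. We may thus assume that they are uniform on sets $X,Y$ of this size. Let $r(t)\le K$ be the number of pairs in $X\times Y$ with sum $t$.

Form $X_0\subseteq X$ and $Y_0\subseteq Y$ by keeping elements independently with probability $\rho=n^{-120}$, and let $r_0(t)$ count the pairs in $X_0\times Y_0$ with sum $t$. The pairs with a given sum form a matching between $X$ and $Y$, so $r_0(t)$ is binomial with parameters $r(t)$ and $\rho^2$. Put $J=8n/\rho^2$. If $r(t)\ge J$, the Chernoff bound gives $\Pr[r_0(t)<\rho^2r(t)/2]\le e^{-n}$. By a union bound and Markov's inequality, we can choose $X_0,Y_0$ of size at most $3\rho K$ such that
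\[
r\le u_1+u_2,\qquad u_1=\min\{r,J\},\qquad u_2=\min\{2r_0/\rho^2,K\}.
\]
Both functions are integer valued, and $\sum_t(u_1(t)+u_2(t))\le19K^2$. The $J$ level sets $\{u_1\ge j\}$ have $O(Kn)$-bit descriptions, obtained by listing $X$, $Y$ and $j$. Likewise, the $K$ level sets $\{u_2\ge j\}$ have $O(\rho Kn)$-bit descriptions. Summing Eq.~\eqref{eq:random} over all these sets gives
\[
(\nu*\nu')(S)=\frac1{K^2}\sum_{t\in S}r(t)\le38\mu+O(Jn/K)+O(\rho n)=O(n^{-118}).\qedhere
\]
\end{proof}

In the next two lemmas, $B$ is a Boolean function on $\F^n$ and $b_t=\hat B(t)$. For $T\subseteq\F^n$ we write $B_T=\sum_{t\in T}b_t\chi_t$. This function can be specified with $O(n|T|+n)$ bits. We order the frequencies by decreasing $|b_t|$ and let $M(\ell)$ be the sum of $b_t^2$ over all but the first $\ell$ of them, so that $M(\ell)=0$ for $\ell\ge N$. The second property of $S$ is that this tail, once small, decays very quickly.

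\begin{lemma}\label{lem:tail}
If $B$ has spectrum in $S$, then $M(n^2\ell)\le n^4M(\ell)^2$ for every integer $\ell\ge1$.
\end{lemma}
\begin{proof}
Assume $\ell<N$. Let $T$ consist of the first $\ell$ frequencies and put $B'=\sgn B_T$, with $\sgn0=1$. On the set $Y=\{y:B(y)\ne B'(y)\}$ we have $|B-B_T|\ge1$, so its density $\sigma=|Y|/N$ is at most $M(\ell)$. Moreover,
\[
b_t=\widehat{B'}(t)-2\sigma\,\E_{y\in Y}\big[B'(y)\chi_t(y)\big],
\]
where the last term is absent if $Y$ is empty.

Let $x>0$ be the absolute value of some coefficient of $B$. Replace the average over $Y$ by an average over $R=\lceil32nM(\ell)^2/x^2\rceil$ independent uniform points of $Y$, and call the result $\tilde b_t$. Hoeffding's inequality gives $\Pr[|\tilde b_t-b_t|\ge x/2]\le2e^{-n}$. We can therefore fix the points so that $|\tilde b_t-b_t|<x/2$ for all $t$.

The set $\Lambda=\{t:|\tilde b_t|\ge x/2\}$ contains every $t$ with $|b_t|\ge x$. It contains no $t$ with $b_t=0$, so $\Lambda\subseteq S$. It is determined by $B_T$, $\sigma$, $x$ and the sampled points, which take $O(n\ell+nR)$ bits. Since $2\mu\le1/2$, Eq.~\eqref{eq:random} gives
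\[
|\{t:|b_t|\ge x\}|\le|\Lambda|\le Cn\ell+Cn^2M(\ell)^2/x^2
\]
for an absolute constant $C$. If $j>n^2\ell$, then $Cn\ell\le j/2$, and so the square of the $j$th coefficient is at most $2Cn^2M(\ell)^2/j$. Summing over $n^2\ell<j\le N$ gives $M(n^2\ell)=O(n^3M(\ell)^2)$, which proves the lemma.
\end{proof}

We can now prove the key lemma. The idea is that if all coefficients of $B$ were small, then the identities $B^2=1$ and $B^3=B$ would let us locate most of the spectrum from a small sample of it. This would give a short description of a set with too many elements in $S$.

\begin{lemma}\label{lem:rigid}
Every Boolean function $B$ with spectrum in $S$ has a coefficient with $b_t^2>\kappa$.
\end{lemma}
\begin{proof}
Suppose instead that the distribution $\nu(t)=b_t^2$ has all probabilities at most $\kappa$.

\emph{Step 1: Choice of scale.} Let $\ell$ be the least integer with $M(\ell)\le n^{-5}$. Then $1/(2\kappa)\le\ell\le N$. Lemma~\ref{lem:tail} and induction give $M(n^{2j}\ell)\le n^{-4-2^j}$ for $j\ge0$. In particular,
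\begin{equation}\label{eq:tails}
M(n^2\ell)\le n^{-6},\qquad M(n^{14}\ell)\le n^{-132}.
\end{equation}
Let $T$ consist of the first $\min\{n^{14}\ell,N\}$ frequencies.

\emph{Step 2: Cubing a sample.} Let $A\subseteq\F^n$ contain each string independently with probability $\eta=n^{-16}$, and let $\omega_s$ be the indicator of $s\in A$. Define
\[
Z_t=\sum_{\substack{s_1+s_2+s_3=t\\ s_1,s_2,s_3\text{ distinct}}}b_{s_1}b_{s_2}b_{s_3}\,\omega_{s_1}\omega_{s_2}\omega_{s_3},
\]
where the triples are ordered. In a triple with sum $t$, two entries coincide exactly when the third equals $t$. Hence
\begin{equation}\label{eq:cube}
\widehat{B_A^3}(t)=Z_t\qquad\text{for }t\notin A .
\end{equation}
In the corresponding expansion of $\widehat{B^3}(t)=b_t$, the triples with a repeated entry contribute $3b_t-2b_t^3$. Therefore
\begin{equation}\label{eq:mean}
\E Z_t=-2\eta^3b_t(1-b_t^2).
\end{equation}

The polynomial $Z_t$ is multilinear and does not involve $\omega_t$. For $s\ne t$, its derivative in $\omega_s$ is $3b_sQ_{s,t}$, where
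\[
Q_{s,t}=\sum_{\substack{s'+s''=s+t\\ \{s',s''\}\ne\{s,t\}}}b_{s'}b_{s''}\,\omega_{s'}\omega_{s''}
\]
is a sum over ordered pairs. Since $\widehat{B^2}(s+t)=0$, we have $\E Q_{s,t}=-2\eta^2b_sb_t$. Distinct unordered pairs with the same sum are disjoint, so $\Var Q_{s,t}\le2(\nu*\nu)(s+t)$. The Efron--Stein inequality now gives
\[
\Var Z_t\le\sum_{s\ne t}9\nu(s)\,\E Q_{s,t}^2\le36\kappa\,\nu(t)+18(\nu*\nu*\nu)(t).
\]
By Lemma~\ref{lem:sumset}, applied to $\nu$ and $\nu*\nu$, it follows that $\sum_{t\in S}\Var Z_t=O(n^{-118})$.

We can thus fix $A$ such that
\begin{equation}\label{eq:sample}
\sum_{t\in S}(Z_t-\E Z_t)^2\le n^{-117},\qquad
\nu(A)\le n^{-15},\qquad
|A\cap T|\le\frac{2\ell}{n^2},\qquad
\max_y|B_A(y)|\le n .
\end{equation}
Indeed, by Markov's inequality the first three conditions fail with probability at most $O(1/n)$, $1/n$ and $1/2$. Since $\E B_A(y)=\pm\eta$ and $\sum_sb_s^2=1$, Hoeffding's inequality bounds the failure probability of the last by $2Ne^{-2(n-1)^2}$.

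\emph{Step 3: A set with a short description.} Clip the values of $B_{A\cap T}$ to the interval $[-n,n]$, and let $u$ be the cube of the resulting function. Put
\[
\Lambda=\{t:\hat u(t)^2\ge\eta^6n^{-8}/\ell\}.
\]
As $\|u\|^2\le n^6$ and $\eta^6=n^{-96}$, Parseval gives $|\Lambda|\le n^{110}\ell$. The set is determined by $B_{A\cap T}$ and $\ell$, so it has an $O(\ell/n)$-bit description. By Eq.~\eqref{eq:random},
\begin{equation}\label{eq:few}
|S\cap\Lambda|\le2n^{-10}\ell+O(\ell/n)<\ell .
\end{equation}

\emph{Step 4: This set carries almost all of $\nu$.} Clipping followed by cubing is $3n^2$-Lipschitz, and clipping leaves $B_A$ unchanged. Hence $\|u-B_A^3\|^2\le9n^4M(n^{14}\ell)\le9n^{-128}$. Together with Eqs.~\eqref{eq:cube} and \eqref{eq:sample}, this gives
\[
\sum_{t\in S\setminus A}(\hat u(t)-\E Z_t)^2\le3n^{-117}.
\]
Every $t\in S\setminus\Lambda$ falls into at least one of three classes.
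\begin{enumerate}
\item $t\in A$. These strings have $\nu$-mass at most $n^{-15}$.
\item $t\notin A$ and $|\hat u(t)|<\eta^3|b_t|$. By Eq.~\eqref{eq:mean}, $|\hat u(t)-\E Z_t|\ge\eta^3|b_t|/2$. These strings therefore have mass at most $12\eta^{-6}n^{-117}=12n^{-21}$.
\item $b_t^2<n^{-8}/\ell$. By Eq.~\eqref{eq:tails}, these strings have mass at most $n^2\ell\cdot n^{-8}/\ell+M(n^2\ell)\le2n^{-6}$.
\end{enumerate}
Since $\nu$ is supported on $S$, the mass outside $S\cap\Lambda$ is at most $n^{-5}$. The minimality of $\ell$ then forces $|S\cap\Lambda|\ge\ell$, which contradicts Eq.~\eqref{eq:few}.
\end{proof}

The last lemma transfers this property from Boolean functions to branches that leak a little mass outside $\{0\}\cup S$.

\begin{lemma}\label{lem:leak}
Let $f:\F^n\to\mathbb C$ satisfy $|f(y)|=1$ for all $y$ and $|\hat f(0)|\ge1/2$. Put $\tau=1-|\hat f(0)|^2$ and $\xi=\sum_{t\notin\{0\}\cup S}|\hat f(t)|^2$. Then
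\[
\max_{t\in S}|\hat f(t)|^2\ge\frac\kappa4\big(\tau-5N\sqrt\xi\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\tau>5N\sqrt\xi$ and that $c=\hat f(0)$ is positive. Write $f=c+e+o$, where $o$ has spectrum in $O_a$ and $e$ has spectrum outside $\{0\}\cup O_a$. Then $\|e\|^2\le\xi$. Evaluating $f$ at $y$ and $y+a$ gives $|c+e\pm o|=1$ pointwise, that is,
\[
|c+e|^2+|o|^2=1,\qquad\re\big((c+e)\bar o\big)=0 .
\]
The first identity gives $|o|\le1$, $|c+e|\le1$ and $\big||o|^2-\tau\big|\le2|e|$. The second gives $(\re o)^2\le|\re o|\le|e|/c\le2|e|$. So $v=\im o$ satisfies $|v^2-\tau|\le4|e|$, and hence $\big||v|-\sqrt\tau\big|\le4|e|/\sqrt\tau$.

Let $B$ be an $a$-odd Boolean function that agrees with the sign of $v$ wherever $v\ne0$. Then
\[
\|B-v/\sqrt\tau\|\le4\sqrt\xi/\tau<1/N .
\]
For $t\in O_a$ we have $\hat v(t)=\im\hat f(t)$. For $t\in O_a\setminus S$ this yields $|\hat B(t)|\le5\sqrt\xi/\tau<1/N$, so $\hat B(t)=0$. Thus $B$ has spectrum in $S$. Lemma~\ref{lem:rigid} provides $t\in S$ with $|\hat B(t)|>\sqrt\kappa$, and then $|\hat f(t)|\ge|\hat v(t)|\ge\sqrt\tau(\sqrt\kappa-1/N)\ge\sqrt{\kappa\tau}/2$.
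\end{proof}

It remains to compare the peaks forced by Lemma~\ref{lem:leak} with those permitted by Lemma~\ref{lem:peak}.

\begin{theorem}[Gate count at exponentially small error]\label{thm:approx}
For all sufficiently large $n$ there is a distribution $p$ on $\{0,1\}^n$ with the following property. Every IQP circuit with $\delta(p,q_\theta)\le2^{-11n}$ has at least $4^n/n^{1000}$ gates, whatever its number of hidden qubits. In particular, this bound holds for every $2^{-11n}$-universal architecture.
\end{theorem}
\begin{proof}
Put $\tau=1/(40N^4)$ and $\varepsilon=N^{-11}$. Let $p(0)=1-\tau$ and $p(t)=\tau/|S|$ for $t\in S$. Consider a circuit with $\delta(p,q_\theta)\le\varepsilon$, and assume that $g\le N^2$. Let $\tau_z$ and $\xi_z$ be the quantities of Lemma~\ref{lem:leak} for the branch $f_z$. By Eq.~\eqref{eq:output}, $|\E_z\tau_z-\tau|\le\varepsilon$ and $\E_z\xi_z\le\varepsilon$. Lemma~\ref{lem:uniform} gives
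\begin{equation}\label{eq:small}
\tau_z\le40N^2\tau=N^{-2}\quad\text{for all }z,\qquad\text{and hence}\qquad\E_z\tau_z^2\le2\tau/N^2 .
\end{equation}
So Lemma~\ref{lem:leak} applies to every branch. Since $\E_z\sqrt{\xi_z}\le\sqrt\varepsilon$, we get
\begin{equation}\label{eq:lower}
\E_z\max_{t\in S}|\hat f_z(t)|^2\ge\frac\kappa4\big(\tau-\varepsilon-5N\sqrt\varepsilon\big)\ge\frac{\kappa\tau}8 .
\end{equation}

We now bound the same quantity from above. Multiply each branch by a global phase so that $\hat f_z(0)>0$. This changes neither $|\hat f_z(t)|$ nor the functions $\Theta_t$ with $t\ne0$. Write $f_z=e^{i\varphi_z}$ with $|\varphi_z|\le\pi$. Then
\[
\|\varphi_z\|^2\le\frac{\pi^2}4\|f_z-1\|^2=\frac{\pi^2}2\big(1-\hat f_z(0)\big)\le5\tau_z .
\]
Let $t\in S$. The inequality $|e^{ix}-1-ix|\le x^2/2$ gives
\begin{equation}\label{eq:linear}
|\hat f_z(t)-i\hat\varphi_z(t)|\le3\tau_z .
\end{equation}
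With Eq.~\eqref{eq:small} and $q_\theta(t)\le\tau/|S|+\varepsilon$, this implies
\begin{equation}\label{eq:average}
\E_z\hat\varphi_z(t)^2\le2q_\theta(t)+36\tau/N^2\le3\tau/|S| .
\end{equation}
The functions $\varphi_z$ and $F(z,\cdot)$ differ by a constant plus a $2\pi\Z$-valued function. Hence $\hat\varphi_z(t)\equiv\Theta_t(z)$ modulo $2\pi/N$. Also, $|\hat\varphi_z(t)|\le\sqrt{5\tau_z}<\pi/N$. It follows that $|\hat\varphi_z(t)|=|\Theta_t(z)|_{2\pi/N}$ for every $z$. Lemma~\ref{lem:peak}(b) and Eq.~\eqref{eq:average} now give
\begin{equation}\label{eq:pointwise}
\hat\varphi_z(t)^2\le24g_t\,\tau/|S|\qquad\text{for every }z .
\end{equation}
At most $\sqrt g$ strings $t$ have $g_t>\sqrt g$. We sum Eq.~\eqref{eq:average} over these and use Eq.~\eqref{eq:pointwise} for the others, which gives $\E_z\max_{t\in S}\hat\varphi_z(t)^2\le27\sqrt g\,\tau/|S|$. Combining this with Eqs.~\eqref{eq:small}--\eqref{eq:linear}, we find
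\[
\frac{\kappa\tau}8\le\frac{54\sqrt g\,\tau}{|S|}+\frac{36\tau}{N^2}.
\]
For large $n$ the last term is at most $\kappa\tau/16$. Therefore $g\ge(\kappa|S|/864)^2=\Omega(N^2n^{-960})$, which proves the theorem.
\end{proof}

\subsection{Remark on optimality}
Theorem~\ref{thm:exact}(ii) leaves only a factor of four undetermined. Its upper bound also shows that Theorem~\ref{thm:approx} is tight up to the factor $n^{1000}$. We have not tried to reduce this exponent, and the set $S$ is not explicit, so Theorem~\ref{thm:approx} is a purely asymptotic statement. It does show that the obstruction is not confined to targets with zero probabilities. By the triangle inequality, the same bound holds at error $2^{-11n-1}$ for every distribution within $2^{-11n-1}$ of $p$.

An exponentially small error is necessary in Theorem~\ref{thm:approx}. The approximate construction of Ref.~\cite[Lemma 1]{KSPWD} rounds the target to multiples of $2^{-m}$, with error at most $N/2^{m+1}$, and uses a single character $\chi_{v(z)}$ in each branch. Up to a global phase,
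\[
\chi_{v(z)}=\prod_{j=1}^n\exp\Big(\frac{i\pi}2\,v_j(z)\,\chi_{e_j}\Big),
\]
where $e_j$ is the $j$th unit vector and $v_j(z)\in\{0,1\}$. So the $n2^m$ gates $(h,e_j)$ suffice, and for $0<\varepsilon<1$ there is an $\varepsilon$-universal architecture with at most $n2^n/\varepsilon$ gates. Hence $2^{-11n}$ cannot be replaced by $2^{-cn}$ with $c<1$. The value of $c$ at which $4^{n-o(n)}$ gates become necessary lies between $1$ and $11$, and we have not determined it.

\section{Discussion}\label{s:discussion}
The universal architecture of Ref.~\cite{KSPWD} has the optimal number of gates up to a constant factor, and further hidden qubits can save only a constant factor. By contrast, the state $\sum_t\sqrt{p(t)}|t\rangle$ can be prepared for every $p$ by a fixed sequence of $2^n-1$ rotations about Pauli strings of the form $Z^h\otimes Y$ \cite{MVBS}. Restricting to commuting $X$ rotations therefore squares the cost of exact universality. Theorem~\ref{thm:approx} also rules out $\varepsilon$-universal IQP architectures with $2^n\operatorname{poly}(n,\log(1/\varepsilon))$ gates for all $n$ and $\varepsilon$.

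These are worst-case bounds, and they count Pauli-$X$ rotations, as the definition of the model does. If several rotations share a trainable parameter, they bound the number of gates and not the number of free parameters. They do not cover models that count a multi-controlled phase as one gate, or that prepare the hidden register in a general state \cite{LK}. It remains open whether typical distributions, as opposed to the strongly peaked ones used here, can be generated exactly with $2^{n+o(n)}$ gates.

\end{document}
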